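# Compressive Sensing With Side Information: How Large Is a Closed Form for the Optimal Kernel of a Generic Gaussian Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**—For jointly Gaussian signals, Chen, Renna, and Rodrigues obtain from one generalized singular value decomposition a side information kernel that drives the minimum mean squared error (MMSE) to zero in the low-noise limit with the fewest possible measurements. This paper determines how large a formula must be to give the kernel that minimizes the MMSE itself. We allow any finite number of arithmetic operations, radicals, and matrix decompositions, and measure a formula by its largest decomposition. Let the side information have rank $n$, let the signal of interest have rank at least $n$, and fix positive noise levels. For almost every such Gaussian model, an optimal kernel of rank $m$ with $2\le m\le n/2$ requires a decomposition of size $(n/m)^{\Theta(m^2)}$, and this size suffices. The size always exceeds $n^2/4$ in this range, and it is $2^{\Theta(n^2)}$ when $m$ is proportional to $n$. These bounds use no complexity assumption. In contrast, for every Gaussian model, one convex program gives a kernel whose MMSE is within a factor $9/8$ of the optimum.

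**Index Terms**—Compressive sensing with side information, projection kernel design, closed-form solutions, Galois groups, Schubert calculus, convex relaxation.

## I. INTRODUCTION

A signal can be reconstructed from fewer linear measurements when the decoder also observes a correlated signal. For Gaussian and Gaussian mixture models, the number of random measurements needed for the MMSE to vanish with the noise has been studied both without side information [2] and with it [3].

Chen, Renna, and Rodrigues [1] showed that this number can be reduced by designing the kernel that captures the side information. For Gaussian sources they found the exact measurement region and attained it with a closed-form kernel, built from a generalized singular value decomposition (GSVD). That kernel need not minimize the MMSE at a given noise level. They compute the minimizer numerically and remark, without proof, that it admits no analytical characterization.

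Several neighboring problems do have closed-form solutions. An eigendecomposition followed by water-filling is optimal when a Gaussian signal is measured directly [2]. Similar solutions hold for a single remote sensor under a transmit power constraint [4], and for criteria that depend only on the spectrum of the information matrix [5]. Jain, Soni, and Haupt [6] observe that the technique for transmit power does not carry over to a constraint on the energy of the kernel. Related designs have been approached by semidefinite relaxation [7], [8].

This leaves the following question:

*Can a more elaborate combination of matrix decompositions give the MMSE-optimal side information kernel, and how large must the decomposed matrices be?*

Let $n$ be the rank of the side information and $m$ the rank of an optimal kernel. Our contributions are as follows. The first two hold for almost every Gaussian model in which the signal of interest has rank at least $n$.

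- For $2\le m\le n-1$, every closed form must solve an equation of degree at least $(n-m+1)(n-m+2)$. For $m=1$ and $m=n$, an $n\times n$ decomposition suffices.
- For $2\le m\le n/2$, the smallest sufficient degree is $(n/m)^{\Theta(m^2)}$.
- For every Gaussian model, a design based on one convex program is within $0.52$ dB of the optimal MMSE. The loss of the GSVD design can be arbitrarily large.

Galois theory has been used to exclude closed forms in geometric optimization [9], semidefinite programming [10], computer vision [11], and graph drawing [12]. Measuring a formula by its largest root-finding step follows [11]–[13]. Our Lagrangian is closely related to the loss of a regularized linear network, whose stationary points are bounded in number from above in [14]. We know of no earlier lower bound of this kind for kernel design.

Our main step embeds a subspace alignment problem in the Gaussian design problem. Its Galois group is computed with the methods of Harris [15] and a count of pairs of solutions, as in Sottile and White [16]. The convex program is the matrix perspective relaxation of [17] with an added energy term; our contribution there is the rounding and its guarantee.

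### A. Organization

Section II describes the model and defines closed forms. Section III states the bounds, Section IV gives the nearly optimal design, and Section V concludes. The Appendices contain the proofs.

### B. Notation

The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The transpose $(\cdot)^T$ never involves complex conjugation. The algebraic closure of a field $\mathbb F$ is $\overline{\mathbb F}$. The symmetric and alternating groups are $S_N$ and $A_N$. A property holds for a *general* complex parameter if it holds outside a proper algebraic subset.

## II. SYSTEM MODEL

The signal of interest $x_1\in\mathbb R^{n_1}$ and the side information $x_2$ are jointly Gaussian. The decoder observes

$$y_1=\Phi_1x_1+w_1\in\mathbb R^{m_1},\qquad y_2=\Phi_2x_2+w_2\in\mathbb R^{m_2},\tag{1}$$

with independent noises $w_i\sim\mathcal N(0,\sigma_i^2I)$, where $\sigma_i>0$ and $m_2\ge1$. Given $\Phi_1$, an optimal kernel is a solution of [1, eq. (9)]:

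$$\min_{\Phi_2}\ \mathbb E\|x_1-\mathbb E[x_1|y_1,y_2]\|^2\quad\text{subject to}\quad \operatorname{tr}(\Phi_2\Phi_2^T)\le m_2.\tag{2}$$

Means do not affect (2), and energy spent outside the support of $x_2$ is wasted. We therefore take zero means and use orthonormal coordinates on that support. Then $x_2\in\mathbb R^n$ has covariance $\Sigma_{x_2}\succ0$, and

$$x_1=Lx_2+z,\qquad z\sim\mathcal N(0,\Sigma_z)\ \text{independent of }x_2.\tag{3}$$

Put $\Gamma=\Phi_1^T(\Phi_1\Sigma_z\Phi_1^T+\sigma_1^2I)^{-1}\Phi_1$ and

$$J=\Sigma_{x_2}^{-1}+L^T\Gamma L,\qquad M=(I-\Sigma_z\Gamma)L,\qquad W=M^TM.\tag{4}$$

The matrix $I-\Sigma_z\Gamma$ is invertible, with inverse $I+\Sigma_z\Phi_1^T\Phi_1/\sigma_1^2$.

Given $y_1$, the precision matrix of $x_2$ is $J$. Moreover, $\mathbb E[x_1|x_2,y_1]$ is $Mx_2$ plus a function of $y_1$. With $Q=\Phi_2^T\Phi_2/\sigma_2^2$, it follows that

$$\mathrm{MMSE}=\mathcal E_0+f(Q),\qquad f(Q)=\operatorname{tr}\big(W(J+Q)^{-1}\big),\tag{5}$$

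where $\mathcal E_0\ge0$ does not depend on $\Phi_2$. The constraints become $Q\succeq0$, $\operatorname{rank}Q\le m_2$, and $\operatorname{tr}Q\le\beta:=m_2/\sigma_2^2$. A kernel is recovered from $Q$ by a Cholesky factorization, which needs only square roots.

*Definition 1:* Let $\mathbb F\supseteq\overline{\mathbb Q}$ be a field and let $D\ge2$. A *$D$-tower* over $\mathbb F$ is a finite chain of field extensions starting at $\mathbb F$, each of which has degree at most $D$ or is generated by a radical. A matrix has a *closed form of order $D$* over $\mathbb F$ if its entries lie in a $D$-tower.

Since $\mathbb F$ contains all roots of unity, the radical steps are exactly the cyclic Galois extensions. For a kernel, we take $\mathbb F$ to be generated over $\overline{\mathbb Q}$ by the problem data. We write $D(Q)$ for the least order of a closed form for $Q$.

Order $D$ allows any finite number of inverses, pseudoinverses, matrix square roots, eigendecompositions, singular value decompositions, and GSVDs of size at most $D$. Each of these can be carried out by finding roots of polynomials of degree at most $D$, solving linear systems, and taking square roots. Sorting, case distinctions, and water-filling are also covered, and the formula may vary from one instance to another. In particular, the design in [1, eq. (14)] has order at most $\max\{n,2\}$.

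## III. BOUNDS ON THE ORDER OF A CLOSED FORM

### A. Fixed Noise Levels

*Theorem 1:* Consider the model (1), (3) with $n_1\ge n\ge2$. Fix any $\Phi_1$, $\Sigma_z\succeq0$, $\sigma_1,\sigma_2>0$, and $m_2$. For Lebesgue-almost every $(\Sigma_{x_2},L)$, every optimal $Q^\star$ has the following properties, where $m=\operatorname{rank}Q^\star$.

(a) If $m\in\{1,n\}$, then $D(Q^\star)\le n$. For every $m$,
$$D(Q^\star)\le(6n/m)^{4m^2}.\tag{6}$$

(b) If $2\le m\le n-1$, then
$$D(Q^\star)\ge(n-m+1)(n-m+2).\tag{7}$$

(c) If $2\le m\le n/2$, then
$$D(Q^\star)\ge(n/m)^{(m/504)^2}.\tag{8}$$

In particular, $\log D(Q^\star)=\Theta\big(m^2\log(n/m)\big)$ for $2\le m\le n/2$, with absolute constants.

*Proof:* See Appendices A, B, and C. ∎

We note the following.

1) The theorem holds for each $\Phi_1$, so it holds almost surely for a random one. Write $r_{x_1},r_{x_2},r_x$ for the ranks of the two marginal covariances and of the joint covariance. Taking $n=r_{x_2}$, $n_1=r_{x_1}$, and $\operatorname{rank}\Sigma_z=r_x-r_{x_2}$ covers every rank profile of [1] with $r_{x_1}\ge r_{x_2}$.

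2) If $m_2\le n$, then $m=m_2$ whenever the side information is measured with enough accuracy. Indeed, let $\omega_1\ge\dots\ge\omega_n>0$ be the eigenvalues of $J^{-1}W$. A matrix $Q$ of rank $m$ has $f(Q)\ge\sum_{i>m}\omega_i$, and this value is approached as $\beta\to\infty$. Hence $m=m_2$ for all small $\sigma_2$. Amplifying $x_2$ has the same effect, so $m=m_2$ on a nonempty open set of models at any noise level.

3) The obstruction appears in the smallest cases. The Gaussian experiment of [1] has $(r_{x_1},r_{x_2},r_x)=(4,3,5)$ and $m_2=2$. For almost every model with these ranks, a rank-two optimum requires order at least $6$. It therefore cannot be obtained from radicals and decompositions of size at most $5$.

The proof of the lower bounds has two stages. We first show that a closed form for one generic optimum yields a closed form for every nondegenerate stationary point of the same rank, in every instance of the same size, including complex ones. We then construct complex instances with stationary points that the Galois group permutes in all possible ways.

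### B. Low-Noise Power Offset

The obstruction can persist when one optimizes only the leading coefficient of the low-noise MMSE, which determines the power offset discussed in [1, Sec. IV-A].

*Corollary 2:* Let $\Sigma_z=0$, $m_1=n_1=n\ge2$, and $\sigma_1=\sigma_2=\sigma$, and fix $\Sigma_{x_2}$. For almost every $(L,\Phi_1)$, the conclusions of Theorem 1 hold for the Gram matrix of every kernel that minimizes

$$\lim_{\sigma\to0}\frac{\mathrm{MMSE}}{\sigma^2}=\operatorname{tr}\Big(L^TL\big(L^T\Phi_1^T\Phi_1L+\Phi_2^T\Phi_2\big)^{-1}\Big)\tag{9}$$

under the constraint in (2).

*Proof:* See Appendix C. ∎

## IV. A NEARLY OPTIMAL DESIGN

At a fixed noise level, the GSVD design can be far from optimal. Let $u,v$ be independent standard Gaussian scalars, and take

$$x_1=u,\qquad x_2=(\epsilon u,\ u+\epsilon v),\qquad m_1=0,\quad m_2=1,\quad\sigma_2=\epsilon.$$

The GSVD design avoids the innovation $v$, so it measures the first coordinate of $x_2$. Its MMSE at full energy is $1/2$. Measuring the second coordinate gives an MMSE below $2\epsilon^2$.

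Although Theorem 1 excludes a small exact formula, this loss can be reduced to a small constant. Consider the convex program

$$\begin{aligned}\min_{P,Z,\Theta}\quad&\operatorname{tr}(MJ^{-1}M^T)-2\operatorname{tr}(ZJ^{-1}M^T)+\operatorname{tr}(\Theta J^{-1})+\|Z\|_*^2/\beta\\ \text{subject to}\quad&\begin{bmatrix}P&Z\\Z^T&\Theta\end{bmatrix}\succeq0,\qquad P\preceq I,\qquad\operatorname{tr}P\le m_2,\end{aligned}\tag{10}$$

where $Z\in\mathbb R^{n_1\times n}$. Define $\mathcal Q(Z)=\beta(Z^TZ)^{1/2}/\|Z\|_*$, with $\mathcal Q(0)=0$. The design has three steps.

1) Solve (10) and set $Q_1=\mathcal Q(Z)$.

2) Let $\Pi$ be the projector onto $\min\{m_2,n_1\}$ leading eigenvectors of $M\big(J^{-1}-(J+Q_1)^{-1}\big)M^T$.

3) Output a kernel with $Q=\mathcal Q\big(\Pi M(J+Q_1)^{-1}Q_1\big)$.

*Theorem 3:* For every model (1), (3), this kernel is feasible for (2), and its MMSE is at most $9/8$ times the optimum.

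*Proof:* See Appendix D. ∎

This result needs neither genericity nor the condition $n_1\ge n$.

## V. CONCLUSION

The Gaussian measurement threshold is attained with one $n\times n$ decomposition [1]. For almost every Gaussian model with $r_{x_1}\ge r_{x_2}=n$, an MMSE-optimal kernel of rank $2\le m\le n/2$ requires size $(n/m)^{\Theta(m^2)}$. The closed-form design of [1] therefore cannot be refined into an exactly optimal one of comparable size, although convex optimization comes within $0.52$ dB.

The lower bounds concern exact algebraic formulas and do not restrict numerical approximation. We have not optimized the constants in the exponent, and we leave the sharp order for $n/2<m<n$ open.

## APPENDIX A

### A. Preliminaries

*Lemma 4:* Let $\mathbb F\supseteq\overline{\mathbb Q}$.

(i) Let $\epsilon$ be a tuple of indeterminates. If a matrix over $\overline{\mathbb F}[[\epsilon]]$ has a closed form of order $D$ over $\mathbb F(\epsilon)$, then its constant term has one over $\mathbb F$.

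(ii) If the absolute Galois group of $\mathbb F$ acts as $S_N$ on a set of $N\ge5$ points, then none of them has a closed form of order $D<N$.

*Proof:* (i) The lexicographically smallest exponent defines a valuation on the fraction field of $\overline{\mathbb F}[[\epsilon]]$. The residue of a power series is its constant term, and the residue field of $\mathbb F(\epsilon)$ is $\mathbb F$. Extend the valuation to an algebraic closure and take residue fields along the tower. Residue degrees do not exceed degrees. In residue characteristic zero, a Galois extension has a Galois residue extension whose group is a subquotient of the original group [18]. Hence the residue fields form a $D$-tower.

(ii) Let $G_i\subseteq S_N$ be the group acting over the $i$th field of a $D$-tower, and suppose $G_{i-1}\supseteq A_N$. After a step of degree at most $D$, the subgroup $G_i\cap A_N$ has index less than $N$ in the simple group $A_N$, so it equals $A_N$. After a cyclic step, $G_i$ contains the commutator subgroup of $G_{i-1}$, which is $A_N$. Thus the last group fixes no point. ∎

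We also use the *uniform position theorem*: the monodromy group of a general hyperplane section of an irreducible complex projective curve of degree $N$ is $S_N$ [19, Ch. III, §1]. Monodromy groups equal Galois groups over the field of rational functions of the parameters [15].

An *instance* over $\mathbb F$ consists of symmetric $n\times n$ matrices $J,A,B$ and a scalar $\beta$, with $\det B\ne0$ and $\beta\ne0$. Its Lagrangian is

$$\mathcal L(Q,\lambda)=\operatorname{tr}(AX)+\lambda\big(\operatorname{tr}(BQ)-\beta\big),\qquad X=(J+Q)^{-1},\tag{11}$$

where $Q$ ranges over the smooth variety of symmetric matrices of rank $m$. The tangent vectors are $EQ+QE^T$ for arbitrary $E$, so the stationary points are the solutions of

$$(XAX-\lambda B)Q=0,\qquad\operatorname{tr}(BQ)=\beta.\tag{12}$$

A stationary point is *nondegenerate* if the Hessian of $\mathcal L$ in $(Q,\lambda)$ is nonsingular. The Lagrangian is unchanged by the scaling $(B,\beta,\lambda)\mapsto(cB,c\beta,\lambda/c)$ and by the congruence

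$$(J,A,B,Q)\mapsto(T^TJT,\ T^TAT,\ T^{-1}BT^{-T},\ T^TQT).$$

### B. Generic Models

Let $\mathbb k\subset\mathbb C$ be the algebraic closure of the field generated by $\sigma_1,\sigma_2$ and the entries of $\Phi_1,\Sigma_z$. This field is countable. Hence, for almost every model, the free entries of $(\Sigma_{x_2},L)$ are algebraically independent over $\mathbb k$. We assume this from now on. By (4), the entries of $(J,M)$ generate the same field and are also independent.

Let $\tau$ list the entries of $M$ strictly below the diagonal. Given $W$, $\tau$, and the first $j-1$ columns, the first $j$ entries of column $j$ satisfy $j-1$ independent real linear equations and one equation for their sum of squares. So $M$ is obtained from $(W,\tau)$ by square roots. Counting entries shows that $(J,W,\tau)$ are algebraically independent over $\mathbb k$.

Since $W\succ0$, the energy constraint is active at every optimum. By the Lagrange multiplier rule, $Q^\star$ and some $\lambda^\star$ solve (12) for the instance $(J,W,I,\beta)$.

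Fix this $\beta$, and let $\mathcal I$ be the variety over $\mathbb k$ of all $(J,A,Q,\lambda)$ that solve (12) with $B=I$ and $\operatorname{rank}Q=m$. The admissible $Q$ form an irreducible variety, parametrized by $\beta VV^T/\operatorname{tr}(VV^T)$. Given $(J,Q,\lambda)$, the admissible $A$ are

$$A=(J+Q)(\lambda I-Y)(J+Q),\qquad Y=Y^T,\quad YQ=0.$$

They form an affine space of dimension $\binom{n-m+1}{2}$, which is the codimension of the rank-$m$ symmetric matrices. Thus $\mathcal I$ is irreducible of dimension $n(n+1)$, the number of free entries of $(J,A)$.

Consequently, every point of $\mathcal I$ with algebraically independent $(J,A)$ is a generic point of $\mathcal I$. Only finitely many points lie over such a pair.

*Lemma 5:* Let $D=D(Q^\star)$. For every field $\mathbb F\supseteq\mathbb C$ and every instance of size $n$ over $\mathbb F$, the matrix $Q$ of any nondegenerate rank-$m$ stationary point has a closed form of order $D$ over $\mathbb F$.

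*Proof:* After adjoining square roots to $\mathbb F$, scaling and congruence reduce the instance to $(J_0,A_0,I,\beta)$. Add independent indeterminates $\epsilon$ to the free entries of $J_0$ and $A_0$. By the formal implicit function theorem, the stationary point extends to power series $(Q(\epsilon),\lambda(\epsilon))$. This gives a generic point of $\mathcal I$.

The point $(J,W,Q^\star,\lambda^\star)$ is also generic, so a $\mathbb k$-isomorphism of fields carries it to the point just constructed. Extend the isomorphism by sending $\tau$ to new indeterminates $\epsilon'$, and then extend it to algebraic closures.

Closed forms persist when the base field is enlarged. Thus $Q^\star$ has one of order $D$ over $\mathbb k(J,W,\tau)$, and $Q(\epsilon)$ has one over $\mathbb F(\epsilon,\epsilon')$. Now apply Lemma 4(i). ∎

### C. Proof of Theorem 1(a)

If $m=n$, then (12) gives $J+Q^\star=W^{1/2}(\beta+\operatorname{tr}J)/\operatorname{tr}W^{1/2}$. If $m=1$, then $Q^\star=\beta vv^T/v^Tv$, where $v$ maximizes

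$$\frac{v^TJ^{-1}WJ^{-1}v}{v^T(J^{-1}+I/\beta)v}.$$

The leading generalized eigenvalue is simple because there are finitely many stationary points. Both formulas have order at most $n$.

For general $m$, the degree of $Q^\star$ over the data field is at most the number of complex rank-$m$ solutions of (12). To count them, use a congruence to make $J=I$. Write $Q=VGV^T$, with $V$ of size $n\times m$ and $G$ symmetric. Normalize $E^TV=I$, for a fixed $E$ chosen so that this is possible at all of the finitely many solutions.

Since $I+Q$ preserves the image of $Q$, the first equation in (12) is equivalent to $AV=\lambda(I+Q)B(I+Q)V$. Hence (12) becomes

$$\begin{gathered}AV=BVR_1+VR_2,\qquad E^TV=I,\\ R_1=\lambda(I+GV^TV),\qquad R_2=GV^TBVR_1,\qquad\operatorname{tr}(GV^TBV)=\beta.\end{gathered}\tag{13}$$

Our solutions are isolated solutions of (13), since invertibility of $G$ and $I+Q$ is an open condition.

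Split the unknowns into the $nm$ entries of $V$ and the $w\le4m^2$ entries of $(G,R_1,R_2,\lambda)$. The Segre embedding of this product has degree $\binom{nm+w}{w}$. In Segre coordinates, the first line of (13) is linear and the second consists of at most $3m^2$ quadrics. Bézout's inequality [20] bounds the number of isolated solutions by

$$2^{3m^2}\binom{nm+4m^2}{4m^2}\le\Big(2^{3/4}\cdot2.72\cdot\frac{5n}{4m}\Big)^{4m^2}\le(6n/m)^{4m^2}.\qquad∎$$

## APPENDIX B

### A. An Energy Allocation Curve

Let $p=n-m+1\ge2$. Every smooth complex plane curve has a symmetric linear determinantal representation, by a theorem of Dixon (see [21]). We can therefore choose symmetric invertible $p\times p$ matrices $A',B'$ such that

$$\det(wA'-uB'-I)=0\tag{14}$$

is a general curve of degree $p$. It is smooth and irreducible. The function $du/dw$ has $p(p-1)$ simple poles at affine points with $uw\ne0$. The curve meets $u=0$ at $p$ points, where $w$ and $du/dw$ are finite and nonzero.

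Put $\rho=1/u$ and $t=1/w$. Then $t=t(\rho)$ is a generalized eigenvalue:

$$A'v=t\,(I+B'/\rho)v.$$

All branches of $t$ vanish at $\rho=0$, so distinct branches have distinct derivatives. Hence $\mathbb C(\rho,t')=\mathbb C(\rho,t)$.

Define $\mu$ by $\mu^2=1/t'=(w/u)^2\,du/dw$. The right side has simple poles, so it is not a square. Thus $\mathbb C(\rho,\mu)$ is the function field of an irreducible double cover of (14).

On this cover, $\rho$ has poles at the $2p$ points above $u=0$, and $\mu$ has poles at $p(p-1)$ further points. A general linear combination of $\rho$ and $\mu$ has a pole at each of them. The irreducible plane curve traced by $(\rho,\mu)$ therefore has degree

$$N\ge p(p+1)\ge6.$$

### B. Proof of Theorem 1(b)

Let $\mathbb F=\mathbb C(b,c,\gamma)$, with three indeterminates. Let $(\rho,\mu)$ be an intersection of the plane curve with the line

$$\rho+c\mu=b.\tag{15}$$

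By uniform position, the Galois group over $\mathbb F$ acts as $S_N$ on these intersections. Comparing transcendence degrees shows that $(\rho,\mu)$ is a generic point of the curve, and that $c,\gamma$ are algebraically independent over $\mathbb C(\rho,\mu)$.

Set $\alpha=c/((m-1)\gamma)$ and consider the instance

$$J=I,\qquad A=A'\oplus\alpha^2I_{m-1},\qquad B=B'\oplus\gamma^2I_{m-1},\qquad\beta=b-(m-1)\gamma^2.$$

Use the coordinates

$$Q=\begin{bmatrix}Q'+\Delta H^{-1}\Delta^T&\Delta\\\Delta^T&H\end{bmatrix},\qquad Q'=\frac{\rho\,vv^T}{v^TB'v},$$

with $v$ taken up to scale. We claim that $\Delta=0$, the eigenvector $v$, $H=(\mu\alpha/\gamma-1)I$, and $\lambda=\mu^{-2}$ give a nondegenerate stationary point. The point is well defined: $t$ is a simple eigenvalue, so $v^T(I+B'/\rho)v\ne0$, and $t'\ne0$ implies $v^TB'v\ne0$.

For $\Delta=0$, the Lagrangian is

$$\operatorname{tr}A'-\frac{v^TA'v}{v^T(I+B'/\rho)v}+\alpha^2\operatorname{tr}(I+H)^{-1}+\lambda(\rho+\gamma^2\operatorname{tr}H-\beta).$$

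It is stationary in $v$ and $H$. The Hessian in $v$ is nonsingular because $t$ is simple, and the Hessian in $H$ is a nonzero multiple of the trace form. Eliminating both leaves, up to a constant,

$$-t(\rho)+\lambda(\rho-b)+2c\sqrt\lambda,\qquad\sqrt\lambda=1/\mu.\tag{16}$$

Its stationarity conditions are $t'=\lambda$ and (15), which hold. Its Hessian determinant is $c\mu^3t''/2-1$. This is nonzero because $c$ is transcendental over $\mathbb C(\rho,\mu)$.

The full Lagrangian is even in $\Delta$, so it is stationary in $\Delta$ and has no mixed second derivatives involving $\Delta$. Put $X'=(I+Q')^{-1}$ and $x=\gamma/(\mu\alpha)$. The quadratic term in $\Delta$ is $x\operatorname{tr}(\Delta^TK\Delta)$, where

$$K=X'A'X'+\frac{c}{(m-1)\mu}X'+\frac{\lambda B'-X'A'X'}{1-x}.$$

The quantities $c,x$ are algebraically independent over $\mathbb C(\rho,\mu)$. As a polynomial in $c$, $\det K$ has a leading coefficient proportional to $\det X'\ne0$. This proves the claim.

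By Lemma 5, this $Q$ has a closed form of order $D(Q^\star)$. The block $H$ determines $\mu$ rationally, and (15) then determines $\rho$. Lemma 4(ii) gives $D(Q^\star)\ge N\ge p(p+1)$. ∎

## APPENDIX C

### A. A Subspace Alignment Problem

Fix integers $k\ge1$ and $e\ge5k$, and put $l=6e+1$. Set

$$(d_0,e_0)=(1,2k),\qquad(d_i,e_i)=(k,e)\quad(1\le i\le12),\qquad f_i=l+d_i-e_i.$$

Given matrices $C_i:\mathbb C^{f_i}\to\mathbb C^{2k+l}$, we seek subspaces such that

$$\dim V=2k,\qquad\dim V_i=d_i,\qquad C_iV_i\subseteq V\quad(0\le i\le12).\tag{17}$$

These equations define a section of a vector bundle on a product of Grassmannians, and such sections generate the bundle. The dimension of the product minus the rank of the bundle is $2kl-\sum_id_ie_i=0$. For general $C=(C_i)$, the solutions are therefore finite in number and transversal.

*Lemma 6:* For general $C$, problem (17) has $N\ge\big((1+e/k)/3\big)^{4k^2}\ge16$ solutions, and their Galois group is $S_N$.

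*Proof:* *Number of solutions.* The condition $\dim(V\cap\operatorname{Im}C_i)\ge d_i$ is the Schubert condition of the rectangle with $d_i$ rows of length $e_i$. By Kleiman transversality [22] and the Littlewood–Richardson rule [23], $N$ is the dimension of the space of $SL_{2k}$-invariants in

$$R^{\otimes12}\otimes\operatorname{Sym}^{2k}(\mathbb C^{2k}).$$

Here $R_\pi$ denotes the irreducible representation with highest weight $\pi$, and $R=R_{(e^k)}$.

By the Littlewood–Richardson rule, $R\otimes R$ contains the self-dual representation with highest weight

$$\pi=(e+k,\dots,e+1,\ e-1,\dots,e-k).$$

Its parts are distinct, so Pieri's rule allows one box to be added to each row. Hence $R_\pi\otimes\operatorname{Sym}^{2k}$ contains $R_\pi$, and $R^{\otimes4}\otimes\operatorname{Sym}^{2k}$ has a nonzero invariant.

It follows that $N$ is at least the dimension of the invariants in $R^{\otimes8}$. Since $R$ is self-dual, this dimension is $\sum_\pi c_\pi^2$, where $c_\pi$ is the multiplicity of $R_\pi$ in $R^{\otimes4}$. The Cauchy–Schwarz inequality gives

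$$N\ge\frac{(\dim R)^8}{\sum_{|\pi|=4ke}(\dim R_\pi)^2}.$$

By the Cauchy identity, the denominator equals $\dim\operatorname{Sym}^{4ke}(\mathbb C^{2k}\otimes\mathbb C^{2k})$, which is at most $(3(1+e/k))^{4k^2}$. By Weyl's formula and the convexity of $s\mapsto\log(1+e/s)$,

$$\dim R=\prod_{i,j=1}^k\Big(1+\frac e{i+j-1}\Big)\ge(1+e/k)^{k^2}.$$

The bound on $N$ follows.

*A curve of solutions.* Increase $f_0$ by one, so that $e_0=2k-1$. For general $C$, the solutions now form a smooth curve $\mathcal C$. Requiring $V_0$ to lie in a general hyperplane recovers the original problem. By uniform position, it suffices to show that $\mathcal C$ is irreducible and that the map to $V_0$ is generically injective.

For general $C$, all $C_i$ are injective. Call a solution *good* if $V_i=C_i^{-1}V$ for all $i$, and if every subspace $U\subseteq V$, with $j=\dim U$ and $j_i=\dim(U\cap C_iV_i)$, satisfies

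$$\sum_{i=1}^{12}j_i(k-j+j_i)\le j(2k-j).\tag{18}$$

Inequality (18) holds when the subspaces $C_iV_i$ are general in $V$. Indeed, general Schubert varieties whose codimensions sum to more than the dimension of the Grassmannian do not meet [22].

The pairs consisting of $C$ and a solution form a vector bundle over the product of Grassmannians, and the good pairs contain a dense open subset of it. So, for general $C$, all but finitely many points of $\mathcal C$ are good.

*Pairs of solutions.* Consider two tuples of subspaces with $\dim(V\cap V')=j$ and $\dim(V_i\cap V_i')=j_i$. Such pairs have codimension

$$j(l-2k+j)+\sum_ij_i(f_i-2d_i+j_i).$$

The two sets of linear conditions on $C_i$ overlap in $(V_i\cap V_i')\otimes(V+V')^\perp$, which has dimension $j_i(l-2k+j)$. For general $C$, the pairs of this type in $\mathcal C\times\mathcal C$ therefore have dimension at most $2-\kappa$, where

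$$\kappa=jl-\sum_ie_ij_i-j(2k-j)+\sum_ij_i\big[(2k-j)-(d_i-j_i)\big].\tag{19}$$

Suppose both solutions are good and $0<j<2k$. For $U=V\cap V'$ we have $j_i=\dim(U\cap C_iV_i)$, so the brackets in (19) are nonnegative.

Let $g=\min\{j,2k-j\}$, and write the mean of $j_1,\dots,j_{12}$ as $j/2-\delta$. By convexity, (18) implies

$$\Big(1-\frac{2\delta}j\Big)\Big(1-\frac{2\delta}{2k-j}\Big)\le\frac13.$$

Since $(3/5)^2>1/3$, this forces $\delta\ge g/5$. Consequently,

$$\kappa\ge12e\delta-2k-2kg\ge8kg>2,$$

and no such pair exists.

If $j=2k$, two good solutions coincide. Distinct good solutions therefore have $j=0$, and hence all $j_i=0$. In particular, the map to $V_0$ is injective on good solutions.

Finally, the triples consisting of $C$ and two solutions with $j=j_i=0$ form a vector bundle over an irreducible base, and so form an irreducible variety. Its general fiber over $C$ is dense in $\mathcal C\times\mathcal C$. If $\mathcal C$ were reducible, the pairs on the same component and the pairs on different components would give distinct components of this variety. Hence $\mathcal C$ is irreducible. ∎

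### B. Embedding the Alignment Problem

*Lemma 7:* If $k\ge1$, $e\ge5k$, $14k+1\le m$, and $84e\le n-m$, then $D(Q^\star)\ge N$.

*Proof:* Let $\mathbb F$ be the field of complex rational functions of the entries of $C$. The subspaces in (17) have total dimension $14k+1$ and total codimension $72e-2k+14\le84e$.

We can therefore split the $n$ coordinates into the fourteen ambient spaces of (17) and two possibly empty padding blocks. In the padding blocks we select the whole space and the zero space, respectively, so that the selected dimensions total $m$. Give the blocks distinct rational numbers $t_a\in[1,2]$, and put

$$T=\bigoplus_at_aI,\qquad x_a=\frac{t_a}{1+t_a}.$$

The subscript $*$ denotes the block containing $V=V_*$. Consider the following instance over $\mathbb F(\epsilon)$:

$$J=I,\qquad A=(I+T)^2+\epsilon E+\epsilon^2F,\qquad B=T^2,\qquad\beta=\sum_at_a\dim V_a.$$

The only nonzero blocks of $E$ are $E_{*a}=C_a$ and $E_{a*}=C_a^T$ for $0\le a\le12$. The symmetric block diagonal matrix $F$ is chosen below.

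*The unperturbed problem.* Choose any subspaces of the prescribed dimensions on which the form $u^Tv$ is nondegenerate, and let $\Pi_a$ be their orthogonal projectors. At $\epsilon=0$, the point

$$Q=\bigoplus_at_a^{-1}\Pi_a,\qquad\lambda=1$$

solves (12). These points form a smooth variety $\mathcal M$ on which $\mathcal L$ is constant.

At such a point, take an orthonormal basis adapted to the blocks and the subspaces. Let $S$ index the selected basis vectors, and let $t_i,x_i$ be the values for the block of vector $i$. Local coordinates are $\lambda-1$ and the increments $\Delta_{ij}$ of $Q$ with $i\in S$ or $j\in S$. For $j\notin S$, the entry $Q_{jj}$ equals $\sum_{i\in S}t_i\Delta_{ij}^2$ to second order. Expanding (11) gives the quadratic term

$$\begin{aligned}q={}&\sum_{i\in S}t_i^2\big(x_i\Delta_{ii}^2+(\lambda-1)\Delta_{ii}\big)+\sum_{\substack{i,j\in S\\i<j}}(t_i^2x_j+t_j^2x_i)\Delta_{ij}^2\\&+\sum_{i\in S,\ j\notin S}x_i(t_i-t_j)^2\Delta_{ij}^2.\end{aligned}\tag{20}$$

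The last coefficient comes from the identity

$$t_i^2+x_i(1+t_j)^2-t_i(1+2t_j)=x_i(t_i-t_j)^2.$$

The first sum in (20) is nondegenerate because $\sum_{i\in S}t_i^2/x_i>0$. Thus the kernel of $q$ consists of the directions with $i\in S$ and $j\notin S$ in the same block. This is exactly the tangent space of $\mathcal M$.

*The perturbation.* The term $\operatorname{tr}(EX)$ vanishes on $\mathcal M$. Its differential there is

$$\ell=-2\sum_{\substack{i,j\in S\\i<j}}x_ix_jE_{ij}\Delta_{ij}-2\sum_{i\in S,\ j\notin S}x_iE_{ij}\Delta_{ij}.$$

Take local coordinates $(\xi,\eta)$ with $\mathcal M=\{\eta=0\}$, and substitute $\eta=\epsilon\eta'$. Then

$$\mathcal L=\text{const}+\epsilon^2\big[q_\xi(\eta')+\ell_\xi(\eta')+\operatorname{tr}(FX_\xi)\big]+O(\epsilon^3),\tag{21}$$

where $X_\xi=\bigoplus_a\big(I-(1-x_a)\Pi_a\big)$.

Put $\theta_a=\operatorname{tr}(\Pi_*C_a\Pi_aC_a^T)$. Completing squares in (20), the stationary value of $q+\ell$ over $\eta'$ is

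$$-\sum_{a=0}^{12}\left[\frac{x_a^2x_*^2\,\theta_a}{t_a^2x_*+t_*^2x_a}+\frac{x_a\big(\operatorname{tr}(\Pi_aC_a^TC_a)-\theta_a\big)+x_*\big(\operatorname{tr}(\Pi_*C_aC_a^T)-\theta_a\big)}{(t_a-t_*)^2}\right].$$

The coefficient of $\theta_a$ is

$$\gamma_a=\frac{x_a+x_*}{(t_a-t_*)^2}-\frac{x_a^2x_*^2}{t_a^2x_*+t_*^2x_a}.$$

It is positive, since the first fraction is at least $1$ and the second is less than $1$. All remaining terms are linear in the projectors.

The term $\operatorname{tr}(FX_\xi)$ can supply any linear function of the projectors. We can therefore choose $F$, with entries polynomial in $C$, so that eliminating $\eta'$ from the bracket in (21) leaves

$$\text{const}-\sum_{a=0}^{12}\gamma_a\operatorname{tr}(Y_a^TY_a),\qquad Y_a=(I-\Pi_*)C_a\Pi_a.\tag{22}$$

*Conclusion.* Take a solution of (17) over $\overline{\mathbb F}$. Its subspaces are nondegenerate for $u^Tv$, because this is a nonempty open condition on the irreducible variety of data and solutions. It thus defines a point of $\mathcal M$ at which all $Y_a$ vanish.

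Express $Y_a:V_a\to V^\perp$ in local orthonormal frames. By transversality, the resulting entries are local coordinates on $\mathcal M$. Hence the solution is a nondegenerate stationary point of (22), and it gives one of the bracket in (21).

The formal implicit function theorem now yields a nondegenerate stationary point $Q(\epsilon)$ of the perturbed instance, with $Q(0)=\bigoplus_at_a^{-1}\Pi_a$. By Lemma 5 and Lemma 4(i), $Q(0)$ has a closed form of order $D(Q^\star)$ over $\mathbb F$. It determines the solution of (17), so Lemma 6 and Lemma 4(ii) give $D(Q^\star)\ge N$. ∎

### C. Proof of Theorem 1(c)

Let $2\le m\le n/2$. If $m<504$, then (7) gives $D(Q^\star)>n$, which implies (8).

Otherwise, take $k=\lfloor m/504\rfloor$ and $e=\lfloor3n/m\rfloor k$. Then $e\ge5k$, $14k+1\le m$, and $84e\le n/2\le n-m$. Also $1+e/k\ge3n/m$ and $2k\ge m/504$. Lemmas 6 and 7 give

$$D(Q^\star)\ge(n/m)^{4k^2}\ge(n/m)^{(m/504)^2}.\qquad∎$$

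### D. Proof of Corollary 2

Formula (9) follows from (4) and (5). It is the function $f$ with $W=L^TL$, $J=(\Phi_1L)^T(\Phi_1L)$, and $\beta=m_2$.

Take $\mathbb k$ to be the algebraic closure of the field generated by the entries of $\Sigma_{x_2}$. For almost every $(L,\Phi_1)$, the entries of $L$ and $\Phi_1L$ are algebraically independent over $\mathbb k$ and generate all the data. Let $\tau$ list the entries below the diagonals of both matrices. As in Appendix A-B, the data are obtained from the independent quantities $(J,W,\tau)$ by square roots. The rest of the proof of Theorem 1 applies unchanged. ∎

## APPENDIX D

### Proof of Theorem 3

If $Q=\Psi^T\Psi$, optimality of the conditional mean gives, for every matrix $F$,

$$M(J+Q)^{-1}M^T\preceq(M-F\Psi)J^{-1}(M-F\Psi)^T+FF^T,\tag{23}$$

with equality at $F=M(J+Q)^{-1}\Psi^T$. Define

$$g(Z)=\|(M-Z)J^{-1/2}\|_F^2+\|Z\|_*^2/\beta.$$

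A singular value decomposition factors any $Z$ as $F\Psi$, with $\Psi^T\Psi=\mathcal Q(Z)$ and $\|F\|_F^2=\|Z\|_*^2/\beta$. Hence $f(\mathcal Q(Z))\le g(Z)$. Conversely, if $\|\Psi\|_F^2\le\beta$, then $\|F\Psi\|_*^2/\beta\le\|F\|_F^2$. So $g(F\Psi)$ is at most the trace of the right side of (23).

The optimal value of $f$ therefore equals the minimum of $g$ over matrices of rank at most $m_2$. Every such $Z$ is feasible in (10) with value $g(Z)$, by taking $\Theta=Z^TZ$ and $P$ the projector onto its image. Thus (10) is a lower bound on the optimal value of $f$.

Let $(P,Z,\Theta)$ solve (10), and put $R_0=MJ^{-1}M^T$ and $R_1=M(J+Q_1)^{-1}M^T$. The output $Q$ has rank at most $m_2$ and trace at most $\beta$. The preceding inequalities give

$$f(Q)\le\operatorname{tr}((I-\Pi)R_0)+\operatorname{tr}(\Pi R_1)\le\operatorname{tr}((I-P)R_0)+\operatorname{tr}(PR_1).\tag{24}$$

The second inequality is Ky Fan's maximum principle for $R_0-R_1\succeq0$.

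Factor $Z=F\Psi$ as above. Bound $R_1$ by (23) with $F$ replaced by $\phi(P)F$, where

$$\phi(p)=\min\{1/p,\ \sqrt{9/(8p)}\},\qquad\phi(0)=0.$$

For a unit eigenvector $v$ of $P$ with eigenvalue $p$, put $a=J^{-1/2}M^Tv$ and $b=J^{-1/2}Z^Tv$. Its contribution to the right side of (24) is at most

$$\|a\|^2-2p\phi\,a^Tb+p\phi^2\|b\|^2+p\phi^2\|F^Tv\|^2.\tag{25}$$

Feasibility in (10) implies $\operatorname{Im}Z\subseteq\operatorname{Im}P$ and $\Theta\succeq Z^TP^\dagger Z$. So the value of (10) is at least the sum, over an eigenbasis of $P$, of

$$\|a\|^2-2a^Tb+\|b\|^2/p+\|F^Tv\|^2,\tag{26}$$

where the terms in $b$ are absent if $p=0$.

It remains to show that (25) is at most $9/8$ times (26). For the last terms this follows from $p\phi^2\le9/8$. If $p=0$ or $p\ge8/9$, the other terms agree and have a nonnegative sum.

Otherwise, let $s=\sqrt{9p/8}\in(0,1)$. The required inequality is

$$\tfrac18\|a\|^2-2\big(\tfrac98-s\big)a^Tb+\tfrac98\big(\tfrac9{8s^2}-1\big)\|b\|^2\ge0.$$

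It holds because

$$\tfrac9{64}\big(\tfrac98-s^2\big)-s^2\big(\tfrac98-s\big)^2=\big(s-\tfrac34\big)^2\big(\tfrac9{32}+\tfrac34s-s^2\big)\ge0$$

on $[0,1]$. Summing over the eigenbasis and adding $\mathcal E_0\ge0$ proves the theorem. ∎
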